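# A Short Proof of the Risk Bound for DC Regression via Matchings

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the main statistical theorem of Siahkamari, Gangrade, Kulis and Saligrama (2020) on regression with differences of convex functions (DC functions). The existing proof passes through max-affine approximation, the metric entropy of convex functions, and a doubling trick. Ours uses none of these. Completing a square bounds the discrepancy of every convex function by one of finitely many centred matching costs, and a single quantile handles the data-dependent penalty. The only result imported for the finite-sample bounds is McDiarmid's inequality. We recover the original constant, and reduce the logarithm in the rate to its square root.

## 1. Introduction

Consider i.i.d. data $\{(x_i,y_i)\}_{i\in[n]}$, where $x_i$ has an arbitrary law $P_X$ on $\Omega=[-R,R]^d$ and $y_i=f(x_i)+\varepsilon_i$. The noise is centred and independent of $x_i$, and $|f|,|\varepsilon_i|\le M$. An estimate $g$ is judged by its excess risk
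$$
\mathcal E(g)\triangleq\mathbb E(g(x)-y)^2-\mathbb E(f(x)-y)^2=\mathbb E(g(x)-f(x))^2\ge0 .
$$

Siahkamari et al. (2020) fit a piecewise linear DC function $\hat f$ to such data. They penalise a DC seminorm, with a weight proportional to the empirical maximum discrepancy $\hat D_n$ of its unit ball. For $n\ge d$, put
$$
r\triangleq(d/n)^{2/(d+4)},\qquad \Lambda\triangleq1+\log\frac1r=1+\frac{2\log(n/d)}{d+4},\qquad \eta\triangleq\sqrt{\frac{\log(1/\delta)}{n}} .
$$
Their principal result (their Theorem 3) asserts that the ball $\mathcal{DC}_L$ of radius $L$ satisfies
$$
\hat D_n(\mathcal{DC}_L)\le 60\,LR\,r\Lambda, \tag{1}
$$
and that if $f\in\mathcal{DC}_L$, then with probability at least $1-\delta$,
$$
\mathcal E(\hat f)=O\big(r\log(n/d)\big)+O(\eta). \tag{2}
$$

This paper gives a simpler proof, built on two observations.

1. **Matchings replace entropy.** A convex function can distinguish the two halves of a sample only if some multiset of grid points is cheaper to match to one half than to the other. Each cost difference has mean zero, and multisets are easy to count. No function has to be approximated or covered.
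2. **A quantile replaces doubling.** If the penalty is kept inside the supremum, with its weight frozen at a quantile, then all values of the seminorm are handled at once.

The quantifiers in (1) and (2) need care. The left side of (1) is random, and we prove (1) both in expectation and with probability at least $1-\exp(-n^{1/5})$. We prove (2) for the original estimator, for every fixed law and $\delta$, as $n$ grows. We also prove it for every sample size, uniformly over laws, dimensions and $\delta$, if the estimate is clipped or the weight is at least of order $\eta$. Appx. A shows that the stronger readings are false: (1) does not hold for every sample, and (2) is not uniform over laws for the unmodified estimator.

### 1.1 Connections to Existing Arguments

**Metric entropy of convex functions** was determined by Bronshtein (1976); see also Guntuboyina and Sen (2013). The shortest earlier route to (1) that we know is the one taken by Siahkamari et al., through the explicit bound of Balázs et al. (2015) and Balázs (2016). It approximates a convex function by a maximum of planes, discretises the coefficients of each plane, and converts the resulting cover into a discrepancy bound. We borrow one idea from it, which is to discretise $x+t\nabla\phi(x)$ rather than $x$. For convex bodies this idea goes back to Dudley (1974) and Bronshtein and Ivanov (1975). Quadratics centred on a fixed grid also appear in max-plus approximation (Akian et al., 2008).

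**Optimal transport** characterises the convex order, as shown by Carlier (2008) and Wiesel and Zhang (2022), with a short proof by Acciaio and Pammer (2022). Our Lemma 1 is a discretised form of one direction of their duality. Its point is that a grid of mesh $h$ costs only $O(h^2)$. Chizat et al. (2020) and Manole and Niles-Weed (2021) argue in the opposite direction, bounding transport costs through the entropy of convex functions.

**Discrepancy penalties** are due to Bartlett et al. (2002). Our Theorem 1 uses the symmetrisation, contraction and sign-balancing steps of Bartlett and Mendelson (2002), on which the original analysis also relies. We carry the penalty through these steps, using the form of the Ledoux–Talagrand contraction inequality given by Meir and Zhang (2003).

**Recent regression bounds** reach sharper rates by longer arguments. Balázs (2026) proves near-minimax rates for a different DC estimator. Wang (2026) obtains sharp rates for convex least squares using Moreau envelopes and a multiscale kernel representation, with a bounded design density and constants that depend on $d$.

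## 2. A brief review of DC functions

The DC seminorm of a function $g$ on $\Omega$ is
$$
\|g\|\triangleq\inf_{\substack{\phi_1,\phi_2\text{ convex}\\ \phi_1-\phi_2=g}}\ \sup_x\ \sup_{v_k\in\partial\phi_k(x)}\ \|v_1\|_1+\|v_2\|_1 ,
$$
and $\mathcal{DC}_L\triangleq\{g:\|g\|\le L\}$. Apart from homogeneity, we need two immediate consequences of the definition.

**(P1)** If $\|g\|<s$, then $g=\phi_1-\phi_2$ for convex functions that have, at every point of $\Omega$, subgradients $a,b$ with $\|a\|_1+\|b\|_1\le s$. In particular, $g$ is $\|g\|$-Lipschitz for the $\ell_\infty$ norm.

**(P2)** If $\phi_1,\phi_2$ are maxima of finitely many affine functions whose slopes have $\ell_1$ norm at most $s$, then $\|\phi_1-\phi_2\|\le2s$.

As in the original paper, $n=2m$ is even. The empirical maximum discrepancy is defined by
$$
\Delta(g)\triangleq\frac1m\sum_{i=1}^m\big(g(x_i)-g(x_{m+i})\big),\qquad \hat D_n(\mathcal{DC}_L)\triangleq\sup_{g\in\mathcal{DC}_L}\Delta(g).
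$$
Write $\hat D\triangleq\hat D_n(\mathcal{DC}_1)$. Homogeneity gives $\hat D_n(\mathcal{DC}_L)=L\hat D$ and $\Delta(g)\le\hat D\|g\|$, while (P1) gives $0\le\hat D\le2R$.

All our tail bounds come from the following inequality.

**Theorem (McDiarmid, 1989).** *Let $F$ be a function of $n$ independent variables, such that changing any one of them moves $F$ by at most $b/n$. For $u>0$, each of the events $\{F\ge\mathbb EF+u\}$ and $\{F\le\mathbb EF-u\}$ has probability at most $\exp(-2nu^2/b^2)$.*

For $u=b\eta$, this bound equals $\delta^2$.

## 3. The Estimator

We first show that $\hat D\|g\|$ is a valid penalty, and then recall the program built on it.

### 3.1 A generalisation bound without doubling

Let $\ell_g(x,y)\triangleq(g(x)-y)^2$, and let $\hat{\mathcal E}(g)\triangleq\frac1n\sum_i(\ell_g-\ell_f)(x_i,y_i)$ be the empirical excess risk.

**Theorem 1.** *Let $B\ge2M$ and $0<\delta\le1/e$. With probability at least $1-2\delta$, every $g$ with $\|g\|<\infty$ and $|g|\le B$ satisfies*
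$$
\mathcal E(g)\le\hat{\mathcal E}(g)+4B\hat D\|g\|+29B^2\eta .
$$

*Proof.* Let $t\ge0$ be a $\delta$-quantile of $\hat D$, so that $\mathbb P(\hat D<t)\le\delta\le\mathbb P(\hat D\le t)$. Taking suprema over the functions in the statement, set
$$
V\triangleq\sup_g\big[\Delta(g)-t\|g\|\big],\qquad W\triangleq\sup_g\big[\mathcal E(g)-\hat{\mathcal E}(g)-4Bt\|g\|\big].
$$
These are measurable, since the pairs $(g,\|g\|)$ lie in the separable space $C(\Omega)\times\mathbb R$. Changing one observation moves $V$ by at most $4B/n$, and $W$ by at most $5B^2/n$.

Whenever $\hat D\le t$, we have $V\le0$. Hence
$$
\mathbb P(V\le0)\ge\delta>\delta^2\ge\mathbb P(V\le\mathbb EV-4B\eta),
$$
which forces $\mathbb EV\le4B\eta$.

Next, take an independent copy $\{(x_i',y_i')\}$ of the data and independent uniform signs $\sigma_i$. Then
$$
\begin{aligned}
\mathbb EW&\le\mathbb E\sup_g\Big[\frac1n\sum_i\sigma_i\big(\ell_g(x_i',y_i')-\ell_g(x_i,y_i)\big)-4Bt\|g\|\Big]\\
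&\le\mathbb E\sup_g\Big[\frac2n\sum_i\sigma_i\ell_g(x_i,y_i)-4Bt\|g\|\Big]\\
&\le4B\,\mathbb E\sup_g\Big[\frac2n\sum_i\sigma_i g(x_i)-t\|g\|\Big]\\
&\le4B\big(\mathbb EV+2B/\sqrt n\big)\ \le\ 24B^2\eta .
\end{aligned}
$$
These steps are standard, and we check that the penalty does not disturb them.

- *Lines 1 and 2.* The term in $\ell_f$ is centred and free of $g$, so it drops out. Apply Jensen's inequality and swap each observation with its copy at random. Then split the supremum in two, giving half of the penalty to each part.
- *Line 3.* Fix the data and all signs but $\sigma_i$, and call the remaining terms $H(g)$. The average over $\sigma_i$ is $\frac12\sup_{g,g'}\big[\frac2n(\ell_g-\ell_{g'})(x_i,y_i)+H(g)+H(g')\big]$. The difference of losses is at most $4B|g(x_i)-g'(x_i)|$, and the absolute value can be dropped by symmetry in $g,g'$. So we may replace $\ell_g(x_i,y_i)$ by $4Bg(x_i)$, one index at a time.
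- *Line 4.* Let $S=\sum_i\sigma_i$. Flipping $|S|/2$ signs balances them, and moves the supremum by at most $2B|S|/n$, where $\mathbb E|S|\le\sqrt n$. For fixed balanced signs, the supremum has the law of $V$. Finally, $1/\sqrt n\le\eta$.

Thus, with probability at least $1-2\delta$, both $W\le29B^2\eta$ and $t\le\hat D$. $\square$

### 3.2 Structural Risk Minimisation

Let $(\hat y_i,z_i,a_i,b_i,\hat s)$ be any solution of
$$
\begin{gathered}
\min_{\hat y_i,z_i,a_i,b_i,s}\ \frac1n\sum_i(\hat y_i-y_i)^2+\lambda s\\
\text{s.t. for all } i,j:\quad
\begin{cases}
\hat y_i-\hat y_j+z_i-z_j\ge\langle a_j,x_i-x_j\rangle,\\
z_i-z_j\ge\langle b_j,x_i-x_j\rangle,\\
\|a_i\|_1+\|b_i\|_1\le s .
\end{cases}
\end{gathered}\tag{3}
$$
Siahkamari et al. display this program without the factor $1/n$, but their risk analysis uses the mean loss, as we do. Their estimator is $\hat f\triangleq\hat\phi_1-\hat\phi_2$, where
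$$
\hat\phi_1(x)\triangleq\max_j\big[\hat y_j+z_j+\langle a_j,x-x_j\rangle\big],\qquad \hat\phi_2(x)\triangleq\max_j\big[z_j+\langle b_j,x-x_j\rangle\big].
$$
Clipping it to $[-2M,2M]$ gives
$$
\bar f\triangleq\max(\hat\phi_1+2M,\hat\phi_2)-\max(\hat\phi_1,\hat\phi_2+2M).
$$
By (P2), both $\|\hat f\|$ and $\|\bar f\|$ are at most $2\hat s$.

The constraints say that at $x_i$ both maxima over $j$ are attained by $j=i$, so $\hat f(x_i)=\hat y_i$. If $f\in\mathcal{DC}_L$, then for every $s>L$, (P1) supplies a feasible point with $\hat y_i=f(x_i)$ and $z_i=\phi_2(x_i)$. Clipping cannot increase the loss, since $|y_i|\le2M$. Therefore
$$
\hat{\mathcal E}(\bar f)\le\hat{\mathcal E}(\hat f)\le\lambda(L-\hat s). \tag{4}
$$

We allow any data-dependent weight such that, for a constant $A$,
$$
24M\hat D\le\lambda\le A(\hat D+\eta). \tag{5}
$$
This includes the original choice $\lambda=24M\hat D$, and every larger constant multiple of $\hat D$.

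## 4. Analysis

Below, $C$ depends only on $A,L,M,R$, and $C_\kappa$ depends also on $\kappa$. Neither depends on $n$, $d$, $\delta$ or the law of the data.

**Theorem 2.** *Let $n\ge d$ and $0<\delta\le1/e$.*

**(a)** *Inequality (1) holds in expectation, and with probability at least $1-e^{-nr^2}\ge1-\exp(-n^{1/5})$. Moreover, with probability at least $1-\delta$,*
$$
\hat D_n(\mathcal{DC}_L)\le LR\big(242\,r\sqrt\Lambda+19\eta\big).
$$

*Suppose further that $f\in\mathcal{DC}_L$ and that $\lambda$ satisfies (5).*

**(b)** *With probability at least $1-3\delta$, $\ \mathcal E(\bar f)\le C(r\sqrt\Lambda+\eta)$.*

**(c)** *For each $\kappa>0$, with probability at least $1-5\delta-\mathbb P(\lambda<\kappa\eta)$, $\ \mathcal E(\hat f)\le C_\kappa(r\sqrt\Lambda+\eta)$.*

**(d)** *Fix $\delta$ and the law of the data. For all large $n$, with probability at least $1-6\delta$, $\ \mathcal E(\hat f)\le r\log(n/d)$.*

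After rescaling $\delta$, part (d) gives (2) for the original estimator and weight. Parts (b) and (c) are its finite-sample forms, since $\sqrt\Lambda=O(\log(n/d))$ for $n\ge2d$. The term $\mathbb P(\lambda<\kappa\eta)$ vanishes for the weight $\lambda=24M\hat D+\kappa\eta$.

### 4.1 Bounding the empirical maximum discrepancy

Replacing $g$ by $g(R\,\cdot)/(LR)$, we may take $L=R=1$ in this subsection. Fix $0<h\le1$, and define a cost and a grid by
$$
c(x,w)\triangleq\frac{\|x-w\|_2^2}{2d},\qquad G\triangleq\{w\in2h\mathbb Z^d:\|w\|_1\le3d\}.
$$
For a multiset $\nu=\{w_1,\dots,w_m\}$ of points of $G$, the costs of matching the two halves of the sample to $\nu$ are
$$
T_\nu\triangleq\min_\pi\frac1m\sum_{i=1}^m c(x_{\pi(i)},w_i),\qquad T'_\nu\triangleq\min_\pi\frac1m\sum_{i=1}^m c(x_{m+\pi(i)},w_i),
$$
where $\pi$ ranges over permutations of $[m]$.

**Lemma 1.** *For every sample, $\ \hat D\le h^2+2\max_\nu|T_\nu-T'_\nu|$.*

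*Proof.* Let $\phi$ be convex, with a subgradient $a_i$ at each $x_i$ such that $\|a_i\|_1\le1$. By (P1) and homogeneity, it suffices to show that $|\Delta(\phi)|\le h^2/2+\max_\nu|T_\nu-T_\nu'|$.

For $i\le m$, round $x_i+d\,a_i$ to the lattice $2h\mathbb Z^d$:
$$
x_i+d\,a_i=w_i+q_i,\qquad \|q_i\|_\infty\le h .
$$
Then $\|w_i\|_1\le d+d+dh$, so $w_i\in G$. For any $x=x_i+v\in\Omega$, the subgradient inequality and completing the square give
$$
\big[\phi(x)+c(x,w_i)\big]-\big[\phi(x_i)+c(x_i,w_i)\big]\ \ge\ \frac{\|v\|_2^2+2\langle v,q_i\rangle}{2d}\ \ge\ -\frac{\|q_i\|_2^2}{2d}\ \ge\ -\frac{h^2}2 .
$$
Let $\nu=\{w_1,\dots,w_m\}$, and let $\pi$ attain $T'_\nu$. Taking $x=x_{m+\pi(i)}$ and averaging over $i$,
$$
\Delta(\phi)\le\frac{h^2}2+T'_\nu-\frac1m\sum_{i=1}^m c(x_i,w_i)\le\frac{h^2}2+T'_\nu-T_\nu .
$$
Exchanging the two halves bounds $-\Delta(\phi)$ in the same way. $\square$

*Proof of Theorem 2(a).* We take a union bound over $\nu$. Let $K=|G|$. The cubes of side $2h$ centred on $G$ have disjoint interiors. They lie in the $\ell_1$ ball of radius $4d$, whose volume is $(8d)^d/d!\le(8e)^d$. Hence $K\le(11/h)^d$. A multiset of size $m$ is determined by $K-1$ of its multiplicities, so there are at most $(m+1)^{K-1}\le n^K/2$ choices of $\nu$.

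For each $\nu$, the difference $T_\nu-T'_\nu$ has mean zero, because the halves have the same law. For $x\in\Omega$ and $w\in G$, we have $0\le\|x\|_2^2\le d$ and $|\langle x,w\rangle|\le3d$. So $c(\cdot,w)$ varies by at most $13/2$ on $\Omega$, and changing one observation moves $T_\nu-T'_\nu$ by at most $13/n$. By Lemma 1 and McDiarmid's inequality, for every $u>0$, with probability at least $1-e^{-nu^2}$,
$$
\hat D\le h^2+13\sqrt2\,\sqrt{\frac{K\log n}{n}+u^2}. \tag{6}
$$

It remains to choose $h$. Note that $r\Lambda$ increases with $r\in(0,1]$, and that $\Lambda>5$ when $r\le1/121$. If $r>1/121$, then $60r\Lambda$ and $242r$ both exceed $2\ge\hat D$, and there is nothing to prove.

Otherwise, take $h=11\sqrt r\le 1$. Then
$$
K\le r^{-d/2}=\frac{nr^2}{d},\qquad \log n=\log d+\frac{d+4}2\log\frac1r\le\frac52\,d\Lambda ,
$$
so (6) implies
$$
\hat D\le121r+31r\sqrt\Lambda+19u. \tag{7}
$$
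The choice $u=\eta$ gives the last claim of (a). For $u=r$, the right side of (7) is at most $(28+31)r\Lambda\le60r\Lambda$, which is (1). Here $nr^2\ge n^{d/(d+4)}\ge n^{1/5}$. The same bound holds for $\mathbb E\hat D$ on integrating the tail, since $\int_0^\infty e^{-nu^2}du\le n^{-1/2}\le r$. $\square$

### 4.2 Statistical risk

*Proof of Theorem 2(b)–(d).* By (a) and (5), with probability at least $1-\delta$, both $\hat D$ and $\lambda$ are at most $C(r\sqrt\Lambda+\eta)$. We work on this event.

**(b)** Apply Theorem 1 with $B=2M$. Using (4), $\|\bar f\|\le2\hat s$ and $16M\hat D\le2\lambda/3$, we find that outside a further event of probability at most $2\delta$,
$$
0\le\mathcal E(\bar f)\le\lambda(L-\hat s)+16M\hat D\hat s+116M^2\eta\le\lambda L-\frac{\lambda\hat s}3+116M^2\eta. \tag{8}
$$
Dropping the term in $\hat s$ proves (b).

**(c)** If $\lambda\ge\kappa\eta$, then (8) also gives $\hat s\le s_0\triangleq3L+348M^2/\kappa$. Adding a constant to all the $\hat y_i$ preserves feasibility in (3), so at the optimum the $\hat y_i$ and the $y_i$ have the same mean. As $\hat f$ is $2s_0$-Lipschitz, it follows that $|\hat f|\le B_0\triangleq2M+4Rs_0$ on $\Omega$. The constant $B_0$ is deterministic. So Theorem 1 and (4) give, outside another event of probability at most $2\delta$,
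$$
\mathcal E(\hat f)\le\lambda L+8B_0s_0\hat D+29B_0^2\eta\le C_\kappa(r\sqrt\Lambda+\eta).
$$

**(d)** For fixed $d$ and $\delta$, we have $r\sqrt\Lambda+\eta=o(r\log(n/d))$. If $P_X$ is a point mass, then $\hat f$ equals the mean response at that point. Thus $\mathcal E(\hat f)=\mathcal E(\bar f)$, and (b) applies.

Otherwise, some coordinate function $\chi$ has positive variance. Since $\pm\chi\in\mathcal{DC}_1$, we have $\lambda\ge24M|\Delta(\chi)|$. By the central limit theorem, $\sqrt n\,\Delta(\chi)$ has a nondegenerate Gaussian limit. Hence there is a $\kappa>0$ with $\mathbb P(\lambda<\kappa\eta)\le\delta$ for all large $n$, and (c) applies. $\square$

## 5. Discussion

The geometry behind the rate is contained in one completed square. A grid of mesh $h$ incurs an error of order $h^2$, and its multisets contribute fluctuations of order $\sqrt{h^{-d}/n}$, up to a logarithm. Balancing the two gives the exponent $2/(d+4)$.

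**On the original risk argument.** The generalisation bound of Siahkamari et al. requires $|g|\le M$ and contains a term in $\log\|g\|$. Their risk argument applies it to $\hat f$, which need not obey that bound, and omits the logarithmic term. Theorem 1 has no such term, and (8) supplies the missing control on $\hat f$.

**On sharpness.** We recover the exponent of the original theorem and do not improve it. For fixed $d>4$, chaining with Bronshtein's entropy bound gives $\mathbb E\hat D=O(n^{-2/d})$. The proof in §4.2 accepts any upper bound on $\hat D$, so such refinements carry over to the risk.

## Appendix A. Why the quantifiers are needed

These examples play no part in the proof. In both, $d=R=M=1$.

**Inequality (1) does not hold for every sample.** Let $P_X$ be uniform on $\{-1,1\}$. With probability $2^{-n}$, the first half of the sample lies at $1$ and the second at $-1$. Then $\hat D=2$, whereas $r\Lambda\to0$.

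**Without clipping or a floor on $\lambda$, (2) is not uniform over laws.** Take $f=0$, uniform $\pm1$ noise, and $\lambda=24\hat D$. For $0<\tau<1$, let $P_X$ put mass $1/n$ at $1$ and split the rest evenly between $0$ and $\tau$. Condition on the event that no $x_i$ equals $1$, which has probability at least $1/4$.

Let $p$ be the fraction of the sample at $\tau$. Let $\bar u$ be the mean response at $\tau$ minus the mean response at $0$, and let $\xi=|\Delta(\mathbf 1_{\{\tau\}})|$. The joint law of these three quantities does not depend on $\tau$, and $\hat D=\tau\xi$. As $n\to\infty$, $p\to1/2$, while $\sqrt n\,\bar u$ and $\sqrt n\,\Delta(\mathbf 1_{\{\tau\}})$ converge jointly to independent nondegenerate Gaussians. So for all large $n$, the event
$$
0<6\xi<p(1-p)\bar u
$$
has probability at least an absolute positive constant. Assume that it occurs.

For a feasible point of (3), write $u$ for the fitted value at $\tau$ minus that at $0$. If $x_i=\tau$ and $x_j=0$, the constraints give $u\le(a_i-b_j)\tau\le2s\tau$, and symmetrically $-u\le2s\tau$. For $u>0$, equality is feasible, and it forces $(a_i,b_i)=(s,0)$ and $(a_j,b_j)=(0,-s)$. The case $u<0$ is symmetric. Thus (3) reduces to minimising
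$$
p(1-p)(u-\bar u)^2+12\,\xi\,|u| ,
$$
whose minimiser is $u=\bar u-6\xi/(p(1-p))>0$.

The forced slopes show that every solution satisfies
$$
\hat f(1)=\hat f(\tau)+\frac{u(1-\tau)}{2\tau},
$$
where neither $u$ nor $\hat f(\tau)$ depends on $\tau$. Hence $\mathcal E(\hat f)\ge\hat f(1)^2/n\to\infty$ as $\tau\to0$. So for a fixed small $\delta$ and every large $n$, no finite bound on $\mathcal E(\hat f)$ holds with probability $1-\delta$ under all laws.
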